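# LIMITS OF DISCRETE APPROXIMATION TO CONTINUOUS SHORTEST PATHS WHEN THE COST MAY VANISH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted anisotropic shortest-path problem in a cube when the cost is only required to be nonnegative, as in minimum-risk planning. We prove that in high enough dimension the problem cannot be solved even approximately. In every dimension $n\ge7$ there is a $C^\infty$ cost, affine in the direction of motion, such that no algorithm using finitely many evaluations attains a certain fixed accuracy throughout any $C^\infty$ neighborhood of it. In a larger fixed dimension, it is undecidable whether the optimal value of a quartic polynomial cost is zero or at least one.

We also give conditions under which sampling succeeds. For isotropic costs with $s\ge n$ bounded derivatives, a deterministic algorithm needs $\epsilon^{-n/(s+1-n)+o(1)}$ evaluations to find a path and the optimal value within $\epsilon$, and this many suffice. If $s\le n-2$, no bounded number suffices. For anisotropic costs, a bounded number suffices in dimension two with two derivatives, and in dimension three with 27. The smooth anisotropic case in dimensions four to six is left open.

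## 1 Introduction

Let $\mathcal R:=[0,1]^n$, $n\ge2$, and let $\mathcal V$ be the unit sphere of $\mathbb R^n$. A *cost* is a continuous function $\ell:\mathcal R\times\mathcal V\to[0,\infty)$. It is *isotropic* if it does not depend on its second argument. For a unit-speed Lipschitz path $\rho:[0,T]\to\mathcal R$, define

$$J_\ell[\rho]:=\int_0^T\ell(\rho(t),\dot\rho(t))\,dt .$$

Let $d_\ell(x,y)$ be the infimum of $J_\ell$ over paths from $x$ to $y$. Polygonal paths give the same infimum. For given endpoints $x_{\rm i},x_{\rm f}$ we write $d_\ell:=d_\ell(x_{\rm i},x_{\rm f})$.

**Problem 1 (Approximate weighted anisotropic shortest path).** Given $\ell$, $x_{\rm i}$, $x_{\rm f}$ and $\epsilon>0$, compute (i) a path from $x_{\rm i}$ to $x_{\rm f}$ of cost at most $d_\ell+\epsilon$, and (ii) a number within $\epsilon$ of $d_\ell$. □

Kim and Hespanha [10] approached this problem, for continuously differentiable costs, by sampling $\mathcal R$ and searching a finite graph. In their application $\ell$ is the rate at which an aircraft incurs risk, so it must be allowed to vanish. They asked for non-conservative bounds on the penalty due to discretization, and for algorithms that combine sampling with optimization.

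Their bound on the penalty [10, eq. (15)] contains the duration of a near-optimal path. A positive lower bound on $\ell$ controls this duration. Without one, a more basic question comes first: can any algorithm determine how much sampling is enough?

One might expect smoothness to settle the question. A smooth nonnegative cost is at most quadratic near its zeros, so a vehicle can drift slowly away from a free trajectory at almost no expense. This should make very long and delicate trajectories unnecessary. We show that the expectation is false.

In Section 3 we prove that, for $n\ge7$, the optimal value is discontinuous in the $C^\infty$ topology and no sampling algorithm solves Problem 1. In Section 4 we prove that, in a sufficiently large fixed dimension, even an explicit polynomial formula for the cost does not help. Both results rest on a counter that reads its own digits often enough to defeat slow drift.

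Section 5 shows that both anisotropy and dimension are responsible. Enough smoothness does make the problem solvable if the cost is isotropic or if $n\le3$, although one derivative is not enough in dimension three. Section 6 returns to minimum-risk planning.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 2 Related work

For costs bounded away from zero, efficient methods include those of Tsitsiklis [17] in the isotropic case and of Sethian and Vladimirsky [15] in the anisotropic case. In the same setting, Borndörfer et al. [4] bound the error of graph approximations to flight paths, and Akian et al. [1] analyze multilevel refinement. Mirebeau and Mouheb [12] give a quasi-linear solver for discretized anisotropic eikonal equations. Our question is whether the continuous problem can be approximated at all when the cost may vanish.

The obstruction is related to Sard's theorem. Whitney [18] constructed a function that is not constant on an arc of critical points. Mather [11] built Lagrangians of finite smoothness with analogous behavior. Fathi et al. [5] proved Sard-type theorems for smooth convex Lagrangians in low dimension, and for fixed points and periodic orbits in every dimension. Our isotropic lower bound follows Whitney's idea. Our result for $n\le3$ adapts the strategy of [5] to costs that need not be convex. Whitney-type examples have smoothness limited by the dimension, so the $C^\infty$ example requires a different mechanism.

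Moore [13] showed how to simulate Turing machines by piecewise affine maps and smooth flows, and we use his encoding. Such simulations make exact reachability undecidable, but small perturbations destroy them (cf. [2]). They do not by themselves give a gap in the optimal value, because corrupting a remote tape cell is almost free.

Recursively organized machines go back to Hooper [9], and protection against faults by self-simulation was developed by Gács [7]. Seiferas and Vitányi [14] keep the digits of a counter near a moving head by a recursive schedule. The machine in the Appendix draws on these ideas. What it adds is a lower bound on the sum of squared errors that is independent of the length of the run.

## 3 Smooth anisotropic costs

The counterexample uses only costs of the form

$$\ell(x,v)=1-Y(x)\cdot v,\qquad Y\in C^\infty(\mathcal R,\mathbb R^n),\quad |Y|\le1. \tag{1}$$

A *sampling algorithm* has access to $\ell$ only through exact evaluations, which it may choose adaptively and at random. It must stop with probability one. No bound is imposed on the number of evaluations or on its other computations.

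**Theorem 1.** *Let $n\ge7$. There exist a cost $\ell_0$ of the form (1), endpoints $x_{\rm i},x_{\rm f}$, and $\epsilon_0>0$ with the following properties.*

1. *We have $d_{\ell_0}\ge4\epsilon_0$, but there are costs $\ell_r$ of the form (1) with $\ell_r\to\ell_0$ in $C^\infty$ and $d_{\ell_r}\to0$.*
2. *Let $\mathcal U$ be any $C^\infty$ neighborhood of $\ell_0$ among the costs (1). No sampling algorithm solves part (i) of Problem 1 with accuracy $\epsilon_0$ and probability at least $2/3$ for every $\ell\in\mathcal U$. The same holds for part (ii).*

The proof rests on the following discrete-time statement, which is proved in the Appendix.

**Lemma 1.** *There exist an integer $\lambda\ge2$, a finite union $Q\subset\mathbb R^6$ of disjoint closed rational boxes, a compact set $Q^-\subset\operatorname{int}Q$, distinct rational points $y_{\rm i},y_{\rm f}\in Q^-$, and maps $f,b:Q\to\mathbb R^6$ such that:*

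1. *The map $f$ is injective. On each box, $f$ is a rational affine map with positive diagonal matrix, and $b$ is a constant rational vector.*
2. *There is $c>0$ such that every sequence $y_0,\dots,y_T\in Q$, of any length, satisfies*
$$E:=|y_0-y_{\rm i}|^2+\sum_{t<T}|y_{t+1}-f(y_t)|^2+|y_T-y_{\rm f}|^2\ge c. \tag{2}$$
3. *For every integer $r\ge1$, with $\theta_r:=4\lambda^{-r}$, the map $f+\theta_rb$ has an orbit in $Q^-$ that converges to $y_{\rm f}$. Its starting point tends to $y_{\rm i}$ as $r\to\infty$. It visits $\{b\ne0\}$ finitely often, and each visit is immediately preceded by at least $r+1$ steps with $b=0$.*

*Proof of Theorem 1.* Taking a product with an identity map, we may regard Lemma 1 as a statement in $\mathbb R^{n-1}$.

We first realize $f$ by a flow. Shrink each box about its center, carry the small boxes to the centers of their images without collisions, and expand them onto their images. The boxes remain disjoint, so their velocities extend to a smooth vector field $W(t,y)$. We take $W$ to be 1-periodic in $t$ and supported in $(\frac14,\frac12)\times\mathcal B$, where $\mathcal B$ is a large open ball about the origin containing $Q$ and $f(Q)$. Its time-one map equals $f$ on $Q$.

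Let $\tilde b$ be a smooth field supported in $\mathcal B$ that, near the image of each box, equals the value of $b$ on that box. Let $\beta$ be a smooth 1-periodic function with integral one and support in $(\frac12,\frac34)$ modulo 1. For large $r$, the time-one map of $W_r:=W+\theta_r\beta(t)\tilde b(y)$ equals $f+\theta_rb$ on $Q$. Put $W_0:=W$.

Embed the solid torus $(\mathbb R/\mathbb Z)\times2\overline{\mathcal B}$ in the interior of $\mathcal R$. Let $X_r$ be the Euclidean unit field in the direction of $\partial_t+W_r$. Choose a smooth $\chi:\mathcal R\to[0,1]$, supported in the interior of the torus, such that

- $\chi=1$ on $[\frac14,\frac34]\times\mathcal B$ and on $[-\frac14,\frac14]\times Q^-$;
- $\chi(0,y)=0$ for $y\notin Q$.

Set $x_{\rm i}:=(0,y_{\rm i})$, $x_{\rm f}:=(0,y_{\rm f})$, and

$$\ell_r(x,v):=1-\chi X_r\cdot v=(1-\chi)+\tfrac12\chi\,|v-X_r|^2 .$$

The cost $\ell_0$ does not depend on $\beta$, and $\ell_r\to\ell_0$ in $C^\infty$. The orbit in Lemma 1(3) gives a trajectory of $X_r$ along which $\ell_r=0$. Joining it to the endpoints by short segments shows that $d_{\ell_r}\to0$.

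Now suppose that a path $\rho$ from $x_{\rm i}$ to $x_{\rm f}$ has sufficiently small cost $J:=J_{\ell_0}[\rho]$. Since $\chi$ is Lipschitz, $\rho$ stays in $\{\chi\ge\frac12\}$. Hence $\int|\dot\rho-X_0|^2\le4J$. The angle $t$, lifted to $\mathbb R$, satisfies

$$\dot t\ge c-C|\dot\rho-X_0|^2 .$$

An arc on which it increases by at most $a\ge0$ therefore has length at most $C(a+J)$.

Let $y_k$, $0\le k\le T$, be the transverse coordinate when the angle first reaches the integer $k$, where $T$ is the largest integer reached. Each $y_k$ lies in $Q$, by the choice of $\chi$. The arcs between these points have bounded length, and the final arc has length at most $CJ$.

On the $k$th arc, pull the transverse coordinate back to angle $k$ by the flow of $W$. The resulting function is constant along $X_0$, so its derivative along $\rho$ is $O(|\dot\rho-X_0|)$. By the Cauchy–Schwarz inequality,

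$$|y_{k+1}-f(y_k)|^2\le C\int_{k\text{th arc}}|\dot\rho-X_0|^2 .$$

Summing and applying (2) gives $J\ge c$. This proves the first assertion, with $\epsilon_0:=d_{\ell_0}/4$.

For the second, run the algorithm on $\ell_0$. Choose $N$ such that, with probability at least $0.95$, it makes at most $N$ evaluations and any path it returns has length at most $N$. Divide $(\frac12,\frac34)$ into $20N$ intervals. For one of them, the first $N$ evaluations meet the corresponding slab of the torus with probability at most $0.05$. Take $\beta$ supported in that interval.

Then $\ell_r=\ell_0$ outside the slab. With probability at least $0.9$, the algorithm gives the same output for both costs and any path returned has length at most $N$. For large $r$ we have $\ell_r\in\mathcal U$ and $d_{\ell_r}<\epsilon_0$, while every path from $x_{\rm i}$ to $x_{\rm f}$ of length at most $N$ has $\ell_r$-cost at least $3\epsilon_0$. Thus part (i) fails on $\ell_r$ with probability at least $0.9$. In part (ii), no number is correct for both costs, so the two success probabilities sum to at most $1.1$. ∎

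## 4 Polynomial costs

Theorem 1 exploits what the samples fail to reveal. The next result applies when the cost is known exactly.

**Theorem 2.** *There is a dimension $n$ for which the following problem is undecidable. The input consists of rational endpoints and a polynomial $\ell(x,v)$ of degree four, with rational coefficients, that is nonnegative on $\mathcal R\times\mathbb R^n$. It is promised that $d_\ell=0$ or $d_\ell\ge1$, and one must decide which.*

The idea is to let a halting computation supply the perturbation $\theta_r$ of Lemma 1. A path can fake a halting computation, but the perturbation it then obtains is no larger, up to a constant, than the error it has paid for.

*Proof.* Encode a universal Turing machine as in [13], with one coordinate for each half of the tape and one for the state. This gives a map $U$ that is rational affine on each of finitely many disjoint closed rational boxes in $\mathbb R^3$. The halting state is a box $H$ on which $U$ is the identity. Each input is a rational point $w_0$ whose orbit stays in the boxes, and it is undecidable whether that orbit enters $H$. Let $L\ge2$ be a power of $\lambda$ that is a Lipschitz constant for $U$ on its domain. All constants below are independent of $w_0$.

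*A relation.* Consider states $\xi=(y,w,\vartheta)$ with $y\in Q$, $w$ in the domain of $U$, and $\vartheta\in[0,4]$. Let $G$ consist of the pairs $(\xi,\xi')$ given by the moves

$$\begin{aligned}
\text{continue:}\quad&\xi'=(f(y),\,U(w),\,\vartheta/L),\\
\text{reset:}\quad&\xi'=(f(y),\,w_0,\,4),\\
\text{kick, allowed if }w\in H:\quad&\xi'=(f(y)+\vartheta b(y),\,w_0,\,4).
\end{aligned}$$

Put $\xi_{\rm i}:=(y_{\rm i},w_0,4)$ and $\xi_{\rm f}:=(y_{\rm f},w_0,4)$. A *chain* is a sequence $(\xi_t,\xi'_t)\in G$, $0\le t\le T$. Its *defect* is

$$\Delta:=|\xi_0-\xi_{\rm i}|^2+\sum_{t<T}|\xi_{t+1}-\xi'_t|^2+|\xi'_T-\xi_{\rm f}|^2 .$$

It is *exact* if the middle sum vanishes.

Suppose the machine halts. Take any $k$ beyond the halting time, and let $r\ge k$ satisfy $\lambda^r=L^k$. We can follow the orbit of Lemma 1(3) by making $k$ continue moves before each kick and reset moves at all other times. Letting $k$ grow gives exact chains with arbitrarily small defect and an even number of moves.

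Suppose the machine does not halt. In any chain, consider a kick together with the $k\ge0$ consecutive continue moves preceding it. Let $\Delta'$ be the sum of the squared errors just before these $k+1$ moves. At the kick $w\in H$, whereas $U^k(w_0)$ lies in another box. Hence

$$c\le|w-U^k(w_0)|\le2L^k\sqrt{\Delta'},\qquad\text{and so}\qquad \vartheta\le4L^{-k}+2\sqrt{\Delta'}\le C\sqrt{\Delta'} .$$

Different kicks use disjoint sets of errors, so their squared sizes sum to at most $C\Delta$. Applying (2) to the $y$-components, followed by $y_{\rm f}$, gives $\Delta\ge c$.

*A polynomial.* Rescale the states into $[0,1]^{10}$. Write $G$ as a union of nonempty polytopes $G_j=\{A_{jk}\ge0\text{ for all }k\}$, where the $A_{jk}$ are rational affine functions bounded by one on the cube. Only their constant terms depend on $w_0$. For auxiliary variables $z=(\mu_j,z_{jk})$ in $[0,1]$, set

$$P(\xi,\eta,z):=\Big(1-\sum_j\mu_j\Big)^2+\sum_j\mu_j\sum_k\big(A_{jk}(\xi,\eta)-z_{jk}\big)^2 .$$

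If $(\xi,\eta)\in G$, then $P=0$ for some $z$. By Hoffman's theorem [8], the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities, with a constant depending only on their linear parts. Treating separately the cases $\sum\mu_j\ge\frac12$ and $\sum\mu_j<\frac12$, we obtain

$$P(\xi,\eta,z)\ge c\operatorname{dist}((\xi,\eta),G)^2 . \tag{3}$$

The coordinates of $\mathcal R$ are $\xi,\eta,z$, four weights $\omega_k$, four slacks $\sigma_k$, one unused coordinate, and two coordinates that we rescale to a *clock* $(p,q)\in[-1,1]^2$. Put

$$\alpha_1:=\tfrac{1+2p}3,\qquad\alpha_2:=\tfrac{1-2p}3,\qquad\alpha_3:=\tfrac{q-0.9}2,\qquad\alpha_4:=\tfrac{-q-0.9}2 .$$

With dots denoting the corresponding components of velocity and $\nu>0$ a small rational, define

$$\begin{aligned}
\ell:={}&(p^2+q^2-1)^2+\sum_k(\omega_k-\sigma_k-\alpha_k)^2+|(\dot p,\dot q)-\nu(-q,p)|^2\\
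&+\omega_1|\dot\xi|^2+\omega_2|\dot\eta|^2+\omega_3P(\xi,\eta,z)+\omega_4P(\eta,\xi,z).
\end{aligned}$$

This polynomial has degree four and is nonnegative. At the two endpoints, $\xi$ equals $\xi_{\rm i}$ and $\xi_{\rm f}$ respectively. At both, the clock is at $(1,0)$, $\omega_k$ and $\sigma_k$ are the positive and negative parts of $\alpha_k$, and all remaining coordinates are zero.

An exact chain with an even number of moves can be traced at zero cost. Rotate the clock at rate $\nu$, keeping $\omega_k,\sigma_k$ equal to the positive and negative parts of $\alpha_k$. Write the next state into $\eta$ while $p\ge\frac12$, and the following one into $\xi$ while $p\le-\frac12$. Adjust $z$ during the same intervals, and return $\eta,z$ to zero at the end. For small $\nu$ all this requires speed less than one, and the unused coordinate moves back and forth to make up the difference. Thus $d_\ell=0$ if the machine halts.

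Conversely, consider a path of sufficiently small cost $J$. Its length is at least $|\xi_{\rm f}-\xi_{\rm i}|\ge c$, and the first two terms of $\ell$ are Lipschitz in time. They are therefore uniformly small along the path. In particular, $\omega_k\ge\alpha_k-0.01$, and the clock angle $\varphi$ satisfies $\int|\dot\varphi-\nu|^2\le CJ$. So the clock makes a positive whole number of almost uniform revolutions.

During the unit of time after $\varphi$ first reaches $\pi/2+t\pi$, $t=0,1,\dots$, we have $\omega_3\ge c$ if $t$ is even and $\omega_4\ge c$ if $t$ is odd. Choose an instant in this interval that minimizes the corresponding $P$. By (3), the pair $(\xi,\eta)$ for even $t$, or $(\eta,\xi)$ for odd $t$, is then close to some $(\xi_t,\xi_t')\in G$. The squared distance is at most $C$ times the cost of the interval.

Between consecutive chosen instants, the register that holds the newer state has weight at least $c$. Its squared displacement is thus at most $C$ times the intervening cost. The same holds for $\xi$ before the first instant and after the last. We obtain a chain with $\Delta\le CJ$, so $d_\ell\ge c$ if the machine does not halt. Multiplying $\ell$ by a fixed integer completes the proof. ∎

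## 5 When sampling succeeds

For an integer $s\ge1$, let $\mathcal C^s$ be the class of nonnegative functions on $\mathbb R^n\times\mathcal V$ whose weak derivatives of orders $0,\dots,s$ are bounded by one. Let $\mathcal I^s$ consist of its isotropic members. For either class, $N_\epsilon$ denotes the least worst-case number of evaluations with which a deterministic sampling algorithm solves both parts of Problem 1, for all costs in the class and all endpoints.

The upper bounds use one observation. Suppose that, throughout the class and for all endpoints,

$$d_{\ell+3\delta}\le d_\ell+\epsilon/2 . \tag{4}$$

Interpolation on a grid of mesh $c\delta^{1/s}$ gives a continuous $\hat\ell$ with $|\hat\ell-\ell|\le\delta$. The known cost $\hat\ell+2\delta$ lies between $\ell+\delta$ and $\ell+3\delta$. An $\epsilon/2$-optimal path for it, together with that path's cost, solves Problem 1.

We need two technical results, both proved in the Appendix. For a cost $\ell$, let $\mathcal A$ be the compact set of points through which there are closed paths of length at least one and arbitrarily small cost. This is the analogue of the Aubry set in [5, 11].

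**Lemma 2.** *Let $g\ge0$ have bounded weak derivatives up to order $s$ on $[0,1]^k$, and let $0<\eta\le4$. Then $\{g\le\eta\}$ is covered by at most $C\eta^{-k/s}$ compact sets such that any two points of one set are joined by a path of length at most $C\eta^{1/s}$ on which $g\le C\eta$. The constant depends only on $k$, $s$ and the derivative bounds.*

**Lemma 3.** *Let $u:=d_\ell(x_{\rm i},\cdot)$, and suppose that $u(\mathcal A)$ has Lebesgue measure zero. Then $\liminf d_{\ell_k}\ge d_\ell$ whenever costs $\ell_k$ converge uniformly to $\ell$.*

### 5.1 Isotropic costs

**Theorem 3.** *For all sufficiently small $\epsilon$, the following hold.*

1. *If $s\le n-2$, then $N_\epsilon(\mathcal I^s)=\infty$.*
2. *If $s=n-1$, then $N_\epsilon(\mathcal I^s)\ge c_\alpha\epsilon^{-\alpha}$ for every $\alpha$.*
3. *If $s\ge n$, then $c_\alpha\epsilon^{-\alpha}\le N_\epsilon(\mathcal I^s)\le C\epsilon^{-n/(s+1-n)}$ for every $\alpha<n/(s+1-n)$.*

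*Proof.* For the upper bound, let $0<\delta\le1$ and let $\rho$ minimize the positive isotropic cost $\ell+\delta$. Apply Lemma 2 to $\ell$ with $\eta=2^j\delta\le4$, $j\ge0$. By minimality, the cost of $\rho$ between its first and last visits to one covering set is at most $C\eta^{1+1/s}$. Hence $\rho$ spends time at most $C\eta^{-(n-1)/s}$ in $\{\eta/2\le\ell+\delta\le\eta\}$. Summing over $j$ bounds its length by $C\delta^{-(n-1)/s}$. Therefore

$$d_{\ell+2\delta}-d_{\ell+\delta}\le C\delta^{(s+1-n)/s}.$$

For $s\ge n$, sum this over successive halvings of $\delta$, using $d_{\ell+\delta}\to d_\ell$ as $\delta\to0$. We obtain (4) with $\delta=c\epsilon^{s/(s+1-n)}$. The grid has $O(\delta^{-n/s})$ points, as required.

For the lower bounds, take $1<D<n$ with $D\le s+1$. By Assouad [3], there is a curve $\gamma:[0,1]\to\operatorname{int}\mathcal R$ with

$$c|t-t'|\le|\gamma(t)-\gamma(t')|^D\le C|t-t'| .$$

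Let $x_{\rm i},x_{\rm f}$ be its ends, and let $\varrho(x)$ be the distance from $x$ to the curve. Extend the function $\gamma(t)\mapsto t$ by a Whitney partition of unity [16, Ch. VI]. The values assigned to neighboring Whitney cubes differ by $O(\varrho^D)$. The extension $u$ is therefore $C^1$, with $|\nabla u|\le C\varrho^{D-1}$.

Fix a small $h>0$. For each $a=2^jh\le\sqrt n$, $j\ge0$, choose a smooth cutoff $\varphi_a$ that equals one on $\{2a\le\varrho\le4a\}$, is supported in $\{a\le\varrho\le8a\}$, and has $k$th derivatives $O(a^{-k})$. Put $\ell:=c\sum_aa^s\varphi_a$. This cost vanishes near the curve, so $d_\ell=0$.

Suppose an algorithm evaluates $\ell$ at no more than $N$ points. Choose a smooth $\psi$ with values in $[0,1]$ and $k$th derivatives $O(h^{-k})$ that vanishes at these points and equals one outside the balls of radius $h$ about them. Put $\ell':=\ell+ch^s\psi$. For small $c$, both costs belong to $\mathcal I^s$, and the algorithm cannot distinguish them.

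We have $\ell'\ge ch^{s+1-D}|\nabla u|$, except in those balls that meet $\{\varrho\le2h\}$. On each such ball, $u$ oscillates by at most $Ch^D$. Along any path from $x_{\rm i}$ to $x_{\rm f}$, the function $u$ takes every value in $[0,1]$. Hence

$$d_{\ell'}\ge ch^{s+1-D}(1-CNh^D).$$

Taking $h^D=c/N$ shows that the error on one of the two costs is at least $cN^{-(s+1-D)/D}$. For $s\le n-2$, choose $D=s+1$. Otherwise let $D$ approach $n$. ∎

### 5.2 Dimensions two and three

**Theorem 4.** *If $n=2$ and $s\ge2$, or if $n=3$ and $s\ge27$, then $N_\epsilon(\mathcal C^s)<\infty$ for every $\epsilon>0$.*

*Proof.* If (4) fails for every $\delta$, there are $\ell_k\in\mathcal C^s$ and endpoints with $d_{\ell_k+1/k}>d_{\ell_k}+\epsilon/2$. Pass to a subsequence along which the endpoints converge and $\ell_k\to\ell\in\mathcal C^s$ locally uniformly. The optimal values are uniformly Lipschitz in the endpoints, and testing a fixed path gives $\limsup d_{\ell_k+1/k}\le d_\ell$. Lemma 3 then yields a contradiction, provided that $u(\mathcal A)$ is null. We now prove that it is.

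Since $\ell$ is nonnegative with bounded second derivatives, $\sqrt\ell$ is Lipschitz. Let $x\in\mathcal A$ lie in an open face of the cube, counting the interior as a face. Let $y$ be a nearby point of the same face. Take closed paths $\gamma_k$ based at $x$, of length at least one, whose costs tend to zero. For a small fixed $a>0$, the path

$$t\mapsto\gamma_k(t)+\max(1-t/a,0)(y-x)$$

stays in $\mathcal R$ and has cost at most $C|y-x|^2+o(1)$. Modifying the end of $\gamma_k$ instead gives the same bound from $x$ to $y$. Thus, locally uniformly in each face,

$$|u(y)-u(x)|\le C|y-x|^2\qquad(x\in\mathcal A). \tag{5}$$

Ferry's lemma [6] (see also [5]) states that if $S\subset\mathbb R^k$, $p>1$, and $|u(y)-u(x)|\le C|y-x|^p$ on $S$, then $u(S)$ has zero $k/p$-dimensional Hausdorff measure. By (5), the part of $\mathcal A$ in any plane therefore has null image. This finishes the case $n=2$.

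Let $n=3$. After passing to a subsequence, the $\gamma_k$ converge uniformly on $[0,1]$. The limit curve lies in $\mathcal A$, and $u$ is constant on it. If the curve is not constant, it meets a plane on which some coordinate has a fixed rational value. Countably many planes contribute only a null set of values.

If the curve is constant, a subsequence of the distributions of $\dot\gamma_k$ on $[0,1]$ converges to a measure with mean zero supported in $\{\ell(x,\cdot)=0\}$. By Carathéodory's theorem, $x$ is then the projection of a zero of

$$g(x,v_1,\dots,v_4,\mu):=\sum_j\mu_j^2\,\ell(x,v_j)+\Big|\sum_j\mu_j^2v_j\Big|^2$$

on the 14-dimensional manifold $\mathcal R\times\mathcal V^4\times S^3$.

Where $\zeta:=\nabla u(x)$ exists, it satisfies $\zeta\cdot w\le|w|\,\ell(x,w/|w|)$. Suppose that $g\le\eta\le1/16$ at a point over $x$ and that $\zeta\ne0$. Substitute $w=v_j+2\sqrt\eta\,\zeta/|\zeta|$ and average with weights $\mu_j^2$. This gives $|\zeta|\sqrt\eta\le C\eta$. Hence $u$ is locally $C\sqrt\eta$-Lipschitz on the projection of $\{g<\eta\}$.

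Apply Lemma 2 with $s=27$ in finitely many charts. The values of $u$ on the projection of $\{g=0\}$ have measure at most $C\eta^{-14/27}\eta^{1/27}\eta^{1/2}=C\eta^{1/54}$, which tends to zero with $\eta$. ∎

Lemma 3 and Theorem 1 also show that $u(\mathcal A)$ has positive measure for the cost $\ell_0$. The Sard property used in this proof thus fails in dimension seven, even for $C^\infty$ data.

## 6 Minimum-risk path planning

In the risk model of [10], a vehicle survives the path $\rho$ with probability $e^{-J_\ell[\rho]}$. Theorem 3 shows that bounds on a risk density and its gradient do not bound the sampling needed to estimate the best survival probability in three dimensions, even when the risk is isotropic. Theorem 4 restores such a bound when enough further derivatives are controlled.

A common remedy is to add a small fuel cost $\delta$ to the risk. For isotropic costs in $\mathcal I^s$ with $s\ge n$, the resulting bias is $O(\delta^{(s+1-n)/s})$ by the proof of Theorem 3. For anisotropic costs in dimension at least seven, no derivative bounds make the bias uniformly small. Indeed, for every $\delta>0$ the costs of Theorem 1 eventually satisfy $d_{\ell_r+\delta}\ge d_{\ell_0}$, while $d_{\ell_r}\to0$. For the same reason, their $\epsilon_0$-optimal paths have unbounded length, so polygonal ones need unboundedly many waypoints.

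These are worst-case statements. We do not claim that the hard costs arise from a particular radar model.

## 7 Conclusion

For costs that may vanish, the anisotropic shortest-path problem has no general approximation algorithm. Sampling fails for smooth costs from dimension seven onward, and approximation is undecidable for quartic costs in a larger fixed dimension. Sufficient smoothness makes sampling work for isotropic costs, where we found the optimal deterministic exponent, and for anisotropic costs in dimensions two and three.

Whether smoothness suffices in dimensions four, five and six remains open. We have not tried to minimize the number 27, and Theorem 4 gives no rate.

## Appendix

*Proof of Lemma 1.* We construct a machine that stores a number in base $B$ and repeatedly propagates carries. Its $k$th digit is read at least every $3^k$ steps and is stored at scale about $B^{-k/3}$ or larger. Changing that digit by drift then costs at least about $3^{-k}B^{-2k/3}$, which exceeds its place value $B^{-k}$.

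**Step 1: the machine.** There are a *head* and five *pegs*, each holding an infinite pile of discs. The head and each disc carry a *letter*. A letter consists of a digit in $\{0,\dots,B\}$, a mark in $\{0,1\}$, and a list of at most three instructions. Each instruction has a *tag*, which is an ordered pair of pegs, and is of one of three types:

- $\mathsf M(a,a')$ lifts the top disc of peg $a$ and puts it on peg $a'$, where $a'=a$ is allowed;
- $\mathsf T(a,a')$, with $a\ne a'$, makes the top disc of $a$ *fetch* from the top disc of $a'$;
- $\mathsf F(a)$ makes the head fetch from the top disc of $a$.

In one step, the head deletes the first instruction of its list and executes it. The step *touches* the one or two discs involved.

When $X$ fetches from a disc $Z$ lying on peg $a$, two things happen. First, if $Z$ has digit $B$ and $X$ has digit less than $B$, there is a *carry*: the digit of $Z$ becomes zero and that of $X$ increases by one. Second, the first instruction $I$ of $Z$ is deleted from its list. Let $(p,p')$ be its tag, and let $q$ be the first peg that occurs neither in $I$ nor in its tag. The list of $X$ is replaced by

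$$\mathsf M(a,q)_{(a,p)},\qquad \bar I_{(q,p)},\qquad \mathsf F(q)_{(q,p^+)}, \tag{6}$$

where the subscripts are tags. Here $\bar I:=\mathsf T(q,a')$ if $I=\mathsf F(a')$, and $\bar I:=I$ otherwise. Also $p^+:=a'$ if $I=\mathsf F(a')$ or $I=\mathsf M(p,a')$, and $p^+:=p$ otherwise. A step that needs an instruction from an empty list is undefined.

There are $A=A_0(B+1)$ letters, where $A_0$ is independent of $B$. Put $\lambda:=4A$, and fix $B$ so large that

$$B\ge6\lambda^{2/3}. \tag{7}$$

**Step 2: self-simulation.** A *run* is a sequence of steps between which the letters of discs may be altered arbitrarily and the digit of the head may be lowered. A disc suffers a *fault* when a step finds on it a letter different from the one left by the previous step that touched it.

By (6), from its first $\mathsf F$ onward a run consists of *cycles*

$$\mathsf F(a),\quad\mathsf M(a,q),\quad\bar I,$$

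the last of which may be incomplete. Since $\bar I$ moves nothing to or from $q$, all these cycles fetch from the same disc. We call it the *partner* of the run. It remains on top of its peg. We count its faults only after the first $\mathsf F$.

A cycle is *spoiled* if it is incomplete or the partner suffers a fault in it. Consider a maximal block of unspoiled cycles. Remove the partner from the pegs and regard it as the head. Each cycle then deletes and executes one instruction $I$ of this new head, after possibly lowering its digit. The block is therefore itself a run, which we call a *child*.

Give the original run level zero, its children level one, and so on. Identify each step of a child with the last step of the corresponding cycle. The steps of a level-$k$ run are then steps of the original run, spaced $3^k$ apart. Distinct runs of one level occupy disjoint time intervals.

Let $R_0,\dots,R_k$ be successive descendants, with partners $D_1,\dots,D_{k+1}$. We claim that from the first $\mathsf F$ of $R_k$ until its last step:

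**(P1)** only discs $D_j$ with $j<l$ can lie above $D_l$;

**(P2)** $D_j$ and $D_l$ lie on different pegs whenever $0<l-j\le2$.

Property (P1) holds because $D_l$ is on top once $D_1,\dots,D_{l-1}$ are removed.

For (P2), follow the pair from the first $\mathsf F$ of $R_{l-1}$, which touches $D_l$. Any step that touches $D_l$ leaves it on top of its peg, so by (P1) that peg does not contain $D_j$. Only a move of $D_j$ could therefore bring the two discs together. Such a move avoids the tag of the instruction that $R_j$ is about to execute. It remains to check that this tag names the peg of $D_l$.

By (6), in any run, an instruction executed after the first $\mathsf F$ has the current peg of the partner as its first tag entry. This settles the case $l=j+1$. For $l=j+2$, apply the same fact to $R_{j+1}$. For each instruction $I$ of $R_{j+1}$ after its first $\mathsf F$, the entry $p$ is the peg of $D_{j+2}$ before $I$. For these instructions and for the first $\mathsf F$ itself, $p^+$ is its peg after $I$. Hence, from that first $\mathsf F$ on, the second tag entries in (6) give the current peg of $D_{j+2}$. This proves (P2).

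**Step 3: the maps.** Number the letters $0,\dots,A-1$ so that raising a digit by one raises the number by one. For a letter $\sigma$, put

$$g_\sigma(x):=(x+4\sigma+1)/\lambda .$$

The intervals $g_\sigma([-1,2])$ lie in $[0,1]$ and are at least $1/\lambda$ apart. Each peg is represented by one coordinate. The pile $\sigma_1,\sigma_2,\dots$, read from the top, has coordinate $\sum_j(4\sigma_j+1)\lambda^{-j}$. Putting down the letter $\sigma$ applies $g_\sigma$. Lifting it applies $g_\sigma^{-1}$, and is allowed on $g_\sigma([-1,2])$. To rewrite a letter, we lift it and put down the new one.

A *transition* is a letter of the head with digit less than 5, together with letters for the discs to be touched, such that the step is defined. Add two special transitions, *start* and *halt*. Every transition other than halt determines the letter of the head after it. For start, this is the initial letter given in Step 5, whose digit is zero. If the resulting digit is less than 5, any transition with that letter of the head may follow. Otherwise only halt may follow. Halt halves all five coordinates and is followed only by itself.

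A sixth coordinate records the transitions as a pile, using analogous maps $\tilde g_\pi$. For each allowed succ-pair of transitions $(\pi,\pi')$, define a box as follows. Its sixth coordinate lies in $\tilde g_\pi([-1,2])$. A peg from which $\pi'$ lifts a letter $\sigma$ has its coordinate in $g_\sigma([-1,2])$. The other coordinates lie in $[-1,2]$. On this box, $f$ performs $\pi'$ on the pegs and applies $\tilde g_{\pi'}$ to the sixth coordinate.

Let $Q$ be the union of these boxes, and define $Q^-$ likewise with $[0,1]$ in place of $[-1,2]$. The boxes are disjoint. So are their images, since the sixth coordinate of an image determines $(\pi,\pi')$.

If $\pi'$ executes $\mathsf T(a,a')$ and the letter on $a'$ has mark 1, let $b$ be the unit vector of the first peg other than $a,a'$. Otherwise let $b=0$. Let $y_{\rm f}$ be the fixed point of $f$ in the box (halt, halt). The point $y_{\rm i}$ has sixth coordinate $\tilde g_{\rm start}(0)$ and the piles given in Step 5. Assertion 1 of the lemma now holds.

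**Step 4: the lower bound.** Consider a sequence as in (2). We may assume that $\sqrt E$ is smaller than the gaps in the sixth coordinate. Its boxes then describe an allowed succession of transitions from start to halt. This gives a finite run in which the head receives five carries.

Let $n_k$ be the number of level-$k$ runs, $\phi_k$ the number of faults of their partners, and $\kappa_k$ the number of carries received by their heads. A run with $\phi$ such faults has at most $\phi+1$ spoiled cycles and at most $\phi+1$ children. Each spoiled cycle delivers at most one carry. During a child in which the partner receives $\kappa'$ carries, it delivers at most $1+\kappa'/B$, because its digit stays in $[0,B]$. Therefore

$$n_{k+1}\le n_k+\phi_k,\qquad \kappa_k\le2(n_k+\phi_k)+\kappa_{k+1}/B .$$

Since $n_0=1$ and there are finitely many levels,

$$5\le\kappa_0\le2\sum_{k\ge0}B^{-k}(1+\phi_0+\dots+\phi_k)\le4+4\sum_{k\ge0}\phi_kB^{-k}. \tag{8}$$

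Consider a fault of the partner $D_{k+1}$ of a level-$k$ run. The partner is touched in at least two of every three steps of that run, so it was last touched at most $2\cdot3^k$ original steps earlier. During this interval, at most $k/3$ discs lie above it, by (P1) and (P2). These discs suffer no faults in the interval, because it lies within unspoiled cycles at every lower level.

Take the coordinate of the partner's peg, and undo the maps $g_\sigma$ of the discs above it. The resulting number is unchanged by the steps inside the interval. An error $e_t:=y_{t+1}-f(y_t)$ changes it by at most $\lambda^{k/3}|e_t|$. It starts and ends in the intervals of two different letters. Hence

$$\lambda^{k/3}\sum|e_t|\ge\lambda^{-1},\qquad\text{and so}\qquad \sum|e_t|^2\ge\big(2\cdot3^k\lambda^{2+2k/3}\big)^{-1},$$

where the sums run over the interval. For fixed $k$, different faults use disjoint sets of errors. Thus $\phi_k\le2\lambda^2(3\lambda^{2/3})^kE$. By (7) and (8), $5\le4+16\lambda^2E$. This proves assertion 2.

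**Step 5: the perturbed orbit.** Number the pegs modulo 5. Put discs $D_1,D_2,\dots$ on them, with $D_k$ on peg $k$ and smaller indices above larger ones. Write $D_0$ for the head. Give each $D_k$ digit zero, mark zero, and the one-instruction list $\mathsf F(k+1)$ with a fixed tag. Each pile then repeats a single letter, so $y_{\rm i}$ is rational. For a given $r$, change the mark of $D_{3r+2}$ to 1. The resulting starting point tends to $y_{\rm i}$ as $r\to\infty$.

Digits and marks have no effect on lists or moves. Every list ends with an $\mathsf F$, whose execution refills it before it is needed again, so the machine never stalls. If we disregard halting and alter no letters, there is exactly one run at each level $k$, and its partner is $D_{k+1}$. Thus $D_{k-1}$ fetches from $D_k$ at the steps numbered $3^{k-1}+j3^k$, $j\ge0$. There are no other fetches, because each $\mathsf T$ step is a $\mathsf T$ or $\mathsf F$ step of the next level, and level $k$ has no step before time $3^k$.

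Consequently, the perturbation $\theta_rb$ acts exactly when $D_{3r+1}$ fetches from $D_{3r+2}$. At such a step, (P1) places $D_1,\dots,D_{3r}$ on the other three pegs. By (P2), each of these pegs holds one disc from each consecutive triple. Its $r$th disc from the top is therefore one of $D_{3r-2},D_{3r-1},D_{3r}$. Adding $\theta_r=4\lambda^{-r}$ to the coordinate raises the digit of that disc by one, provided the digit is less than $B$.

This proviso always holds. Suppose all digits are less than $B$ before a perturbation. Afterwards at most one equals $B$. The resulting carries finish within $\sum_{k\le3r}3^k<3^{3r+2}$ steps, so all digits are again less than $B$ at the next perturbation.

Let $m_k$ be the digit of $D_k$. Carries preserve $\sum_km_kB^{-k}$, and each perturbation increases this sum by at least $B^{-3r}$. The terms with $k\ge1$ have a bounded sum, so the digit of the head reaches 5. The orbit then enters the halting boxes and converges to $y_{\rm f}$. It stays in $Q^-$ throughout, and its visits to $\{b\ne0\}$ have the stated spacing. This proves assertion 3. ∎

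*Proof of Lemma 2.* We use the following fact [19, Ch. 4]. A sublevel set in $[0,1]^k$ of a polynomial of degree less than $s$ has at most $C(k,s)$ components, and any two points of a component are joined within it by a path of length at most $C(k,s)$.

Divide the cube into $O(\eta^{-k/s})$ cubes of side at most $\eta^{1/s}$. On each, $g$ differs from a Taylor polynomial $P$ of degree less than $s$ by at most $C_1\eta$. The components of $\{P\le(1+C_1)\eta\}$ in these cubes have the required properties, by rescaling. ∎

*Proof of Lemma 3.* Fix $\eta>0$. Since $u(\mathcal A)$ is compact and null, the set $[0,d_\ell]\setminus u(\mathcal A)$ contains finitely many disjoint closed intervals of total length at least $d_\ell-\eta$. Their preimage $K$ under $u$ is compact and disjoint from $\mathcal A$.

Let $\rho_k$ be $1/k$-optimal for $\ell_k$. It contains disjoint arcs in $K$ along which $u$ crosses these intervals upward. Since $u(y)-u(x)\le d_\ell(x,y)$, their total $\ell$-cost is at least $d_\ell-\eta$. If their lengths are bounded, uniform convergence gives $\liminf d_{\ell_k}\ge d_\ell-\eta$, as desired.

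Suppose the lengths are unbounded. The costs $J_{\ell_k}[\rho_k]$ are bounded. Hence, for every fixed integer $T$ and along a subsequence, there are subarcs in $K$ of length $T$ whose $\ell_k$-costs tend to zero. Their $\ell$-costs then also tend to zero. On such an arc, two of the points at integer times are within $CT^{-1/n}$ of each other. Joining them produces a closed path through a point of $K$, of length at least one and cost at most $CT^{-1/n}+o(1)$. Letting $T\to\infty$ and taking a limit of these points gives a point of $\mathcal A\cap K$, a contradiction. ∎
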